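# Noise-Tolerant Imitation Learning by Hope and Fear

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that sees more than the learner can be hard to imitate, and coaching was proposed as a remedy. We give a setting in which a coach has a provable computational advantage. The learner has a linear policy with $d$ features and $K$ actions. In each state, hidden information makes the oracle depart with probability at most $\eta$ from a linear policy with margin $\gamma$. Our coach shows both a *hope* and a *fear* action among those that the learner scores highly. We assume that such pairs are $\alpha$-informative about the linear policy on average. With no assumption on the state distribution, the learner's disagreement with the oracle then falls to $O(\eta\min\{K,\log(2/\gamma)\}/\alpha)+\epsilon$ in $\mathrm{poly}(d,\log(2/\gamma),1/\alpha,1/\epsilon)$ iterations. If the loss is affine in the linear policy's scores with probability at least $1-\eta$, the disagreement is $\eta+O(\eta^2)+\epsilon$ for any $K$. In contrast, a polynomial-cost statistical query learner that sees only oracle actions can be forced to err 90% of the time, even when $\eta\le\exp(-\ln^{0.99}(1/\gamma))$. We also show that the factor $\min\{K,\log(2/\gamma)\}$ is nearly optimal for statistical query learners whose cost is polynomial in $d$, $K$ and $\log(1/\gamma)$.

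## 1 Introduction

Imitation learning turns a sequential decision problem into a classification problem. Dataset Aggregation (DAgger) [1] trains the classifier on the learner's own states and bounds the task loss by the smallest convex surrogate loss in the policy space. This bound can be empty even when a very good policy exists. Suppose that the oracle follows a linear policy with margin $\gamma$, except that in each state, with probability at most $\eta$, it acts on something the learner cannot see. That policy has error at most $\eta$, but its hinge loss can be of order $\eta/\gamma$.

He, Daumé and Eisner [2] proposed to replace such an oracle by a coach. The coach demonstrates a *hope action*, which has a low loss and a high score under the learner's current policy. Their guarantee is again relative to a surrogate loss. They asked for a formal notion of hardness that tells when coaching should be preferred to DAgger.

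We answer this question for the oracles just described, whose departures are known as Massart noise [3]. With two actions, oracle demonstrations already give error $\eta+\epsilon$ in polynomial time [4, 5]. With many actions, a rare demonstration can do great damage, and the learner does not know which action to guard against. We therefore let the coach also show a *fear action* [6], which has a high score and a high loss. A small step from fear to hope cancels the damage in expectation (Section 3). This requires the loss to carry some information about how the linear policy orders the suboptimal actions.

Some such extra feedback is needed, at least for statistical query learners. Given only oracle actions, they need superpolynomial cost on problems where the coached learner has vanishing error (Section 4).

Our main result is Theorem 2. Under the assumptions of Section 2, it bounds the task loss itself and replaces the factor $1/\gamma$ by $O(\log(2/\gamma)/\alpha)$, for any number of actions and any state distribution. Theorems 3 and 4 show, in the statistical query model, that oracle actions cannot achieve this and that the logarithm is nearly tight at cost polynomial in $d$, $K$ and $\log(1/\gamma)$.

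## 2 Background

We consider a task of horizon $T$ with a finite action set $A$ of size $K\ge2$. The full state is a pair $(s,z)$, where $s$ is the history observed by the learner and $z$ is hidden. The conditional law of $z$ given $s$ is the same under all policies that act on $s$. Action $a$ has loss $L(s,z,a)\in[0,1]$, and $J(\pi)$ is the expected total loss of a policy $\pi$. The oracle takes an action $\pi^*(s,z)\in\arg\min_aL(s,z,a)$. Ties are broken by a fixed rule throughout.

The learner has features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. A vector $w$ defines the policy $\pi_w(s)=\arg\max_a w^\top\phi(s,a)$. Let $d_\pi$ be the law of $(s,z)$ at a uniformly random time when $\pi$ is executed, and define
$$\mathrm{err}(\pi)=\Pr_{(s,z)\sim d_\pi}[\pi(s)\ne\pi^*(s,z)].$$
When the state is clear we write $\phi(a)$ and $L(a)$.

### 2.1 Oracles with Hidden Information

**Assumption 1.** *There is a unit vector $w^\circ$, with scores $v(a)=w^{\circ\top}\phi(s,a)$ and policy $\pi^\circ=\pi_{w^\circ}$, such that in every reachable $s$,*
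$$v(\pi^\circ(s))\ge v(a)+\gamma\ \text{ for all }a\ne\pi^\circ(s),\qquad \Pr[\pi^*(s,z)\ne\pi^\circ(s)\mid s]\le\eta .$$

Here $0<\gamma\le1$ and $0\le\eta<1/2$. Both the probability of a departure and the action then taken may depend on the state in any way.

### 2.2 Reduction to Classification

We use the following result of Ross *et al.* [1], applied to the full state.

**Theorem 1.** *Suppose that, in every state and at every time, taking one arbitrary action and then following $\pi^*$ costs at most $u$ more in expectation than following $\pi^*$ throughout. Then $J(\pi)\le J(\pi^*)+uT\,\mathrm{err}(\pi)$ for every policy $\pi$.*

DAgger bounds $\mathrm{err}(\pi)$ through a convex surrogate. Under Assumption 1, the multiclass hinge loss of $w^\circ/\gamma$ is zero when the oracle agrees with $\pi^\circ$ and at most $1+2/\gamma$ otherwise. This gives error $O(\eta/\gamma)$.

### 2.3 Hope and Fear Actions

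For $\lambda\ge0$, a hope action maximizes $\lambda\cdot\mathrm{score}(a)-L(a)$ and a fear action maximizes $\lambda\cdot\mathrm{score}(a)+L(a)$ [2, 6]. We use two kinds of score.

The first is truncated: it is $0$ on a set $W$ of actions that the learner likes and $-\infty$ elsewhere. This gives
$$\mathrm{hope}(W)=\arg\min_{a\in W}L(a),\qquad \mathrm{fear}(W)=\arg\max_{a\in W}L(a).$$

**Assumption 2** ($\alpha$-informative loss). *For some $\alpha\in(0,1]$, every reachable $s$ and every nonempty $W\subseteq A$,*
$$\mathbb E\big[v(\mathrm{hope}(W))-v(\mathrm{fear}(W))\mid s\big]\ge\alpha\Big(\max_{a\in W}v(a)-\min_{a\in W}v(a)\Big).$$

This holds if hope is a $v$-best element of $W$, and fear is a $v$-worst one, each with probability at least $(1+\alpha)/2$. In particular, it holds with $\alpha=1-2\eta$ if, with probability at least $1-\eta$ given $s$, the loss is a strictly decreasing function of $v$. That function may be unknown and different in every state.

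The second score is the linear score $w^\top\phi(a)$. We use it when the loss also reflects the size of the differences in $v$.

**Assumption 3** (distortion $\kappa$). *For some $\kappa\ge1$ with $(\kappa+1)\eta<1$, and every reachable $s$, the following holds with probability at least $1-\eta$ given $s$. There is $t=t(s,z)>0$ such that, whenever $v(a)\ge v(b)$,*
$$t\,(v(a)-v(b))\le L(b)-L(a)\le\kappa t\,(v(a)-v(b)).$$

## 3 Imitation by Hope and Fear

Fix the learner's weights $w$ and a state $s$, and let $\hat a=\pi_w(s)$. For each action define
$$\Delta(a)=w^\top(\phi(\hat a)-\phi(a))\ge0,\qquad x_a=\frac{\phi(a)-\phi(\hat a)}{1+\Delta(a)},\qquad \rho_a=-w^\top x_a=\frac{\Delta(a)}{1+\Delta(a)}\in[0,1).\tag{1}$$
If $y$ is the oracle action, $x_y$ is a perceptron step normalized by the learner's own score gap.

The step $x_y$ is helpful when $y=\pi^\circ(s)$. Otherwise it may point against $w^\circ$ by as much as $\max_a|w^{\circ\top}x_a|$, which can outweigh all the helpful steps. The coach supplies a *correction* $q$ whose expected component along $w^\circ$ is at least a fixed fraction of this maximum. We define two coaches.

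**Window coach.** Let $j(a)=\lfloor\log_2(1+\Delta(a))\rfloor$ and $\mathcal J=\{j(a):a\ne\hat a\}$. For each $j\in\mathcal J$, the coach shows hope and fear in the window $W_j=\{a:1+\Delta(a)<2^{j+1}\}$. The correction is
$$q=\sum_{j\in\mathcal J}2^{-j}\big(\phi(\mathrm{hope}(W_j))-\phi(\mathrm{fear}(W_j))\big).\tag{2}$$

**Slope coach.** Let $\sigma_a=(L(\hat a)-L(a))/(1+\Delta(a))$. The coach shows $h=\arg\max_a\sigma_a$ and $f=\arg\min_a\sigma_a$. The correction is
$$q=x_h-x_f.\tag{3}$$
We have $\sigma_h\ge\sigma_{\hat a}=0$, and $L(\hat a)-L(a)\le\sigma_h(1+\Delta(a))$ with equality at $a=h$. So $h$ is a hope action of [2] with $\lambda=\sigma_h$. Likewise $f$ is a fear action with $\lambda=-\sigma_f$.

In both cases the learner needs only the demonstrated actions, and no loss values. It moves along $x_y+cq$, where $c$ is slightly larger than $\eta/\alpha$. To make the number of iterations polylogarithmic in $1/\gamma$, Algorithm 1 takes second-order steps and shortens them in unfamiliar states. The shortening factor $\theta_i$ is fixed before the demonstrations are seen, so it cannot be correlated with the noise given the state. We write $\|x\|_V=\sqrt{x^\top Vx}$.

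**Algorithm 1** Coaching by Hope and Fear

> Initialize $w_1\leftarrow0$ and $V_1\leftarrow U^{-2}I$.
>
> **for** $i=1$ **to** $N$ **do**
>
> 1. Run $\pi_i=\pi_{w_i}$ on a fresh episode up to a uniformly random time, reaching $s_i$.
> 2. Compute the vectors $x_a$ of (1). Let $\bar x_i$ maximize $\|x_a\|_{V_i^{-1}}$, with maximum $\omega_i$.
> 3. Set $\theta_i\leftarrow\min\{1,\delta/\omega_i\}$ and $V_{i+1}\leftarrow V_i+\theta_i^2\bar x_i\bar x_i^\top$.
> 4. Obtain the oracle action $y$ and the correction $q$. Set $g_i\leftarrow x_y+cq$.
> 5. Let $w_{i+1}$ be the projection of $w_i+\beta\theta_iV_{i+1}^{-1}g_i$ onto $\{\|w\|_2\le U\}$ in the norm $\|\cdot\|_{V_{i+1}}$.
>
> **end for**
>
> **Return** $\hat\pi$, drawn uniformly from $\pi_1,\dots,\pi_N$.

### 3.1 Theoretical Analysis

The quantity that governs the window coach is
$$\Lambda=\min\{K-1,\ \log_2(6/\gamma)\}.$$
We set the parameters as follows, for a target accuracy $\epsilon\in(0,1]$.

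- For the window coach, $m=2\Lambda$ and $\alpha$ is as in Assumption 2.
- For the slope coach, $m=1$ and $\alpha=(1-\eta)/\kappa-\eta>0$.
- For both, $\mu=\alpha\epsilon/(10m)$ and $c=(\eta+2\mu)/\alpha$.
- The radius is $U=1/\gamma$ for the window coach and $U=1/(\mu\gamma)$ for the slope coach.

Finally, let
$$H=2d\ln(1+4NU^2),\qquad N\ge\frac{18H^2}{\mu^5},\qquad\beta=\frac{\mu N}{9H},\qquad\delta^2=\frac{\mu^4}{9H}.\tag{4}$$
Some $N=O\big(d^2\mu^{-5}\log^2(d/(\mu\gamma))\big)$ satisfies (4). This is polynomial in $d$, $\log(2/\gamma)$, $1/\alpha$ and $1/\epsilon$, uniformly in $K$. An iteration takes $\mathrm{poly}(d,K)$ arithmetic operations and one projection onto a ball.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, Algorithm 1 with the window coach satisfies*
$$\mathbb E\,\mathrm{err}(\hat\pi)\le\frac{4\Lambda\eta}{\alpha}+\epsilon .$$

*(b) Under Assumption 3, Algorithm 1 with the slope coach satisfies*
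$$\mathbb E\,\mathrm{err}(\hat\pi)\le\frac{\kappa\eta}{(1-\eta)(1-(\kappa+1)\eta)}+\epsilon .$$

*In both cases, with $u$ as in Theorem 1, $\mathbb E J(\hat\pi)-J(\pi^*)$ is at most $uT$ times the stated bound.*

No surrogate loss appears in these bounds. For $\kappa=1$, the second one is $\eta+O(\eta^2)+\epsilon$. To first order in $\eta$, this is the guarantee known for two actions [4].

The proof has three steps. We isolate what the two coaches have in common, show that each update makes progress in expectation, and then sum the progress.

**Lemma 1.** *Let $\|w\|_2\le U$. Under its respective assumption, each coach satisfies:*

*(i) $\mathbb E[w^{\circ\top}q\mid s]\ge\alpha\max_a|w^{\circ\top}x_a|$;*

*(ii) $w^\top q\le m$;*

*(iii) $\|q\|\le2m\max_a\|x_a\|$ in every norm.*

*Proof.* Consider the window coach. Since $1+\Delta(a)\le1+2U\le3/\gamma$, we have $|\mathcal J|\le\Lambda$.

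The windows are determined by $s$ and $w$, so Assumption 2 applies to each. In particular, every term of (2) has nonnegative expected inner product with $w^\circ$. For $a\ne\hat a$, the window $W_{j(a)}$ contains both $a$ and $\hat a$. Keeping only that term gives
$$\mathbb E[w^{\circ\top}q\mid s]\ge\alpha\,2^{-j(a)}|v(a)-v(\hat a)|\ge\alpha|w^{\circ\top}x_a|,$$
which proves (i).

For $a,b\in W_j$ we have $w^\top(\phi(a)-\phi(b))\le\Delta(b)<2^{j+1}$. Each term of (2) thus contributes at most $2$ to $w^\top q$, which proves (ii). Also $\phi(a)-\phi(b)=(1+\Delta(a))x_a-(1+\Delta(b))x_b$. So each term has norm at most $4\max_a\|x_a\|$, which proves (iii).

For the slope coach, $w^\top q=\rho_f-\rho_h\le1$, and (iii) is immediate. Let $r_+=\max_aw^{\circ\top}x_a$ and $r_-=-\min_aw^{\circ\top}x_a$. Both are nonnegative because $x_{\hat a}=0$. We always have $w^{\circ\top}q\ge-(r_++r_-)$.

On the event of Assumption 3, $\sigma_a$ equals $w^{\circ\top}x_a$ times a factor in $[t,\kappa t]$. Hence $\sigma_h\ge tr_+$ and $w^{\circ\top}x_h\ge r_+/\kappa$. Symmetrically, $w^{\circ\top}x_f\le-r_-/\kappa$. Therefore
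$$\mathbb E[w^{\circ\top}q\mid s]\ge\Big(\frac{1-\eta}{\kappa}-\eta\Big)(r_++r_-)\ge\alpha\max\{r_+,r_-\}.\qquad\square$$

Let $\bar w=Uw^\circ$. Put $\nu=cm+\eta$ for the window coach and $\nu=cm$ for the slope coach.

**Lemma 2.** *Fix $s$ and $w$ with $\|w\|_2\le U$. Let $g=x_y+cq$, $r=\max_a|\bar w^\top x_a|$ and $e=\Pr[y\ne\hat a\mid s]$. Then*
$$\mathbb E[(\bar w-w)^\top g\mid s]\ge(1-\eta)e-\nu+\mu r.\tag{5}$$

*Proof.* All expectations are conditional on $s$. Write $a^\circ=\pi^\circ(s)$. By Lemma 1,
$$c\,\mathbb E[(\bar w-w)^\top q]\ge(\eta+2\mu)r-cm .$$
The event $y\ne a^\circ$ has probability at most $\eta$, and on it $(\bar w-w)^\top x_y\ge-r+\rho_y$. The two terms $\eta r$ cancel, leaving
$$\mathbb E[(\bar w-w)^\top g]\ge2\mu r-cm+\Pr[y=a^\circ]\,(\bar w-w)^\top x_{a^\circ}+\mathbb E[\rho_y\mathbf 1_{\{y\ne a^\circ\}}].\tag{6}$$

**Case 1:** $\hat a\ne a^\circ$. The margin gives
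$$(\bar w-w)^\top x_{a^\circ}\ge\frac{U\gamma+\Delta(a^\circ)}{1+\Delta(a^\circ)}\ge1 .$$
So (6) is at least $2\mu r-cm+1-\eta$, which implies (5).

**Case 2:** $\hat a=a^\circ$. Now $x_{a^\circ}=0$ and $e\le\eta$. For the window coach, (6) is at least $2\mu r-cm$, which implies (5) because $\nu=cm+\eta$.

For the slope coach, every $a\ne\hat a$ satisfies
$$\mu r\ge\frac{\mu U\gamma}{1+\Delta(a)}=1-\rho_a .$$
Thus $\mu r+\mathbb E[\rho_y\mathbf 1_{\{y\ne\hat a\}}]\ge e$, and (6) again implies (5). $\square$

The spare term $\mu r$ in (5) will pay for the growth of the matrix $V_i$.

**Lemma 3.** *Algorithm 1 satisfies $(1-\eta)\,\mathbb E\,\mathrm{err}(\hat\pi)\le\nu+3\mu$.*

*Proof.* We may assume $\nu+2\mu\le1$, since otherwise the claim is trivial. Then $cm\le1$, and Lemma 1(iii) gives
$$\|g_i\|_{V_{i+1}^{-1}}\le\|g_i\|_{V_i^{-1}}\le3\omega_i .$$

We have $\det V_{i+1}=(1+\theta_i^2\omega_i^2)\det V_i$ and $\theta_i\omega_i\le\delta\le1$. Since $\|\bar x_i\|_2\le2$, the eigenvalues of $U^2V_{N+1}$ are at most $1+4NU^2$. Hence, on every run,
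$$\sum_{i=1}^N\theta_i^2\omega_i^2\le2\ln\frac{\det V_{N+1}}{\det V_1}\le H.\tag{7}$$
An iteration with $\theta_i<1$ contributes $\delta^2$ to this sum. So there are at most $H/\delta^2\le\mu N/2$ such iterations.

Let $\Phi_i=\|\bar w-w_i\|_{V_i}^2$, so that $\Phi_1=1$. The projection does not increase the distance to $\bar w$. Expanding the square gives
$$\Phi_{i+1}\le\Phi_i+\theta_i^2\big((\bar w-w_i)^\top\bar x_i\big)^2-2\beta\theta_i(\bar w-w_i)^\top g_i+9\beta^2\theta_i^2\omega_i^2.\tag{8}$$

Let $\tau$ be the first $i\le N$ with $\Phi_i>(2\beta\mu/\delta)^2$, or $N+1$ if there is none. Let $r_i$ and $e_i$ be the quantities of Lemma 2 at iteration $i$. For $i<\tau$, the Cauchy–Schwarz inequality and (1) give, respectively,
$$\theta_i|(\bar w-w_i)^\top\bar x_i|\le\theta_i\omega_i\sqrt{\Phi_i}\le2\beta\mu,\qquad|(\bar w-w_i)^\top\bar x_i|\le r_i+1 .$$
So the second term on the right of (8) is at most $2\beta\mu\theta_i(r_i+1)$.

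Let $\mathcal F_i$ consist of the earlier iterations and $s_i$. It determines $\theta_i$, $\omega_i$ and the event $i<\tau$. On that event, substituting (5) into (8) cancels the terms in $r_i$:
$$\mathbb E[\Phi_{i+1}\mid\mathcal F_i]\le\Phi_i-2\beta(1-\eta)\theta_ie_i+2\beta(\nu+\mu)+9\beta^2\theta_i^2\omega_i^2 .$$
We sum over $i<\tau$ and use (7). By (4), $9\beta^2H=\beta\mu N\ge1$, so
$$\mathbb E\Phi_\tau+2\beta(1-\eta)\,\mathbb E\sum_{i<\tau}\theta_ie_i\le1+2\beta(\nu+\mu)N+9\beta^2H\le2\beta N(\nu+2\mu).\tag{9}$$

In particular $\mathbb E\Phi_\tau\le2\beta N$. Markov's inequality then gives
$$\Pr[\tau\le N]\le\frac{2\beta N\delta^2}{4\beta^2\mu^2}=\frac\mu2 .$$
Finally,
$$\sum_{i=1}^Ne_i\le\sum_{i<\tau}\theta_ie_i+|\{i:\theta_i<1\}|+N\mathbf 1_{\{\tau\le N\}}.$$
Together with (9), this yields $(1-\eta)\,\mathbb E\sum_ie_i\le N(\nu+3\mu)$. The state of iteration $i$ is drawn from $d_{\pi_i}$, so $\mathbb Ee_i=\mathbb E\,\mathrm{err}(\pi_i)$, and the lemma follows. $\square$

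*Proof of Theorem 2.* Our parameters give $cm+3\mu\le m\eta/\alpha+\epsilon/2$.

For (a), we may assume $\eta\le1/4$, since otherwise the bound exceeds $1$. Lemma 3 then bounds the error by
$$\tfrac43\big(2\Lambda\eta/\alpha+\eta+\epsilon/2\big)\le4\Lambda\eta/\alpha+\epsilon .$$
For (b), it bounds the error by $\eta/(\alpha(1-\eta))+\epsilon$, and we substitute the value of $\alpha$. Theorem 1 gives the bounds on the task loss. $\square$

### 3.2 A First-Order Variant

When the margin is large, projected gradient steps suffice. Replace the update by the Euclidean projection of $w_i+Ug_i/(7\sqrt N)$ onto the same ball, with $N=\lceil(7U/\mu)^2\rceil$.

**Corollary 1.** *This variant satisfies the bounds of Theorem 2. It still does if $g_i$ is replaced by any vector within Euclidean distance $\mu/(2U)$ of its mean under $d_{\pi_i}$.*

*Proof.* As before we may assume $cm\le1$. Then $\|g_i\|_2\le6$, and the vectors $\tilde g_i$ actually used have norm at most $7$. The usual bound for online gradient descent [7] gives
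$$\frac1N\sum_i(\bar w-w_i)^\top\tilde g_i\le\frac{7U}{\sqrt N}\le\mu .$$
An approximate mean changes each term by at most $\mu$ relative to the exact mean. By (5), $(1-\eta)\,\mathbb E\,\mathrm{err}(\hat\pi)\le\nu+2\mu$, and we conclude as above. $\square$

Here the number of iterations does not depend on $d$. The learner touches the action set only through its own prediction and the demonstrations. So the variant also applies to exponentially large action sets whenever these can be decoded efficiently.

## 4 Lower Bounds

We take $T=1$, so that DAgger's data are independent pairs $(s,y)$, and work in the statistical query (SQ) model [8]. An SQ learner of *cost* $Q$ adaptively chooses at most $Q$ functions of one example, with values in $[-1,1]$. It receives their expectations up to an adversarial error of $1/Q$. It may then output any policy, linear or not. The model includes methods that minimize a surrogate loss using approximate expected gradients.

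We say that a family of problems *defeats* a learner if, for some problem in the family and some valid way of answering, the output has error at least $0.9$ with probability $1-o(1)$.

**Theorem 3** (oracle actions do not suffice). *Fix $\zeta\in(0,1)$. For a sequence of margins $\gamma\to0$ there are families of problems with*
$$d,K\le1/\gamma,\qquad\eta\le\exp\big(-\ln^{1-\zeta}(1/\gamma)\big),$$
*which satisfy Assumptions 1–3 with $\alpha=1-2\eta$ and $\kappa=1$. They defeat every SQ learner of cost $\mathrm{poly}(1/\gamma)$ whose examples are pairs $(s,y)$.*

On these problems, Corollary 1 gives an SQ learner of cost $\mathrm{poly}(1/\gamma,1/\epsilon)$ with error $\eta+O(\eta^2)+\epsilon$. It uses one hope action and one fear action besides $y$.

**Theorem 4** (the factor $\Lambda$ is nearly necessary). *For all large integers $\Lambda$ there are families of problems with*
$$K=\Lambda+1,\qquad\ln(1/\gamma)=\Lambda\ln^2\Lambda,\qquad\eta=O(\ln^2\Lambda/\Lambda),$$
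*which satisfy Assumptions 1 and 2 with $\alpha=1-2\eta$. They defeat every SQ learner of cost $\mathrm{poly}(d,K,\log(1/\gamma))$, even if its examples contain the loss of every action.*

Both theorems use the same distribution of $(s,y)$. They differ in the parameters, the vector $w^\circ$ and the losses.

### 4.1 A Family of Hard Oracles

Let $M$ be a large even integer, let $200M\le n\le2^{M/20}$, and put $D=\lceil\sqrt{M\ln n}\rceil\le M$. Group the coordinates of $x\in\{0,1\}^{2M}$ into $M$ pairs. A *secret* $S$ contains one uniformly chosen coordinate from each pair. Set $k=\sum_{i\in S}x_i-M/2$.

We call $x$ *positive* if $k=4j$ for an integer $j$ with $|j|\le D$. We call it *ambiguous* if $k=4j$ for an integer $j$ with $|j|>D$. With $\mathrm{sinc}(t)=\sin(\pi t)/(\pi t)$, define
$$F(k)=\sum_{|j|\le D}\mathrm{sinc}^2(k/4-j),\qquad p_0^S(x)=1-(-1)^kF(k),\qquad p_1^S(x)=4\cdot\mathbf 1_{\{4\mid k\}}.$$
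Since $\sum_{j\in\mathbb Z}\mathrm{sinc}^2(t-j)=1$, we have $0\le F\le1$. Thus $p_0^S\ge0$. It equals $0$ at positive points and $1$ at ambiguous points. Let $P_\ell^S$ be the distribution proportional to $p_\ell^S$, for $\ell\in\{0,1\}$.

**Lemma 4.** *For large $M$ and $\ell\in\{0,1\}$:*

*(i) For every $\psi$ with values in $[-1,1]$, $\ \mathbb E_S\big|\mathbb E_{P_\ell^S}\psi-\mathbb E_{\mathrm{unif}}\psi\big|\le2^{-M/6}$.*

*(ii) At ambiguous points $P_1^S(x)\le5P_0^S(x)$, and these points have total $P_\ell^S$-probability at most $1/n$.*

*Proof.* We use the identities
$$\mathrm{sinc}^2(t)=\int_{-1}^1(1-|\xi|)e^{2\pi\mathrm i\xi t}\,d\xi,\qquad p_1^S-1=\mathrm i^k+(-1)^k+(-\mathrm i)^k .$$
They show that $p_\ell^S-1$ is a combination of functions $e^{\mathrm i\vartheta k}$ with $\vartheta\in[\pi/2,3\pi/2]$, of total absolute weight at most $3D$. For such $\vartheta$, a uniform bit satisfies $|\mathbb Ee^{\mathrm i\vartheta x_i}|\le2^{-1/2}$.

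Take inner products under the uniform distribution, and let $Z_\ell=\langle p_\ell^S,1\rangle$. Averaging over the bits in $S$, or over those in $S\triangle S'$, gives
$$|Z_\ell-1|\le3D\,2^{-M/2},\qquad|\langle p_\ell^S-1,p_\ell^{S'}-1\rangle|\le9D^2\,2^{-|S\setminus S'|}.$$
For independent secrets, $\mathbb E\,2^{-|S\setminus S'|}=(3/4)^M$. Let $\varepsilon_S$ be the sign of $\langle\psi,p_\ell^S-1\rangle$. By Cauchy–Schwarz,
$$\mathbb E_S|\langle\psi,p_\ell^S-1\rangle|\le\big\|\mathbb E_S\,\varepsilon_S(p_\ell^S-1)\big\|_2\le3D(3/4)^{M/2}.$$
Normalizing $p_\ell^S$ changes the expectation of $\psi$ by at most $|Z_\ell-1|$. Since $6D(3/4)^{M/2}\le2^{-M/6}$ for large $M$, (i) follows.

At ambiguous points the ratio of the two probabilities is $4Z_0/Z_1\le5$. Both densities with respect to the uniform distribution are at most $5$. By Hoeffding's inequality, the ambiguous points have probability at most $10e^{-32D^2/M}\le1/n$. $\square$

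**States and oracle.** The actions are $0,1,\dots,n$. Draw independent secrets $S_1,\dots,S_n$, which specify the problem. The hidden variable $z$ is $0$ with probability $1/20$, and otherwise is uniform on $\{1,\dots,n\}$. Given $z$, the state consists of independent blocks $x^{(1)},\dots,x^{(n)}$. Block $b$ has law $P_1^{S_b}$ if $b=z$, and law $P_0^{S_b}$ otherwise.

Only block $z$ can be positive. Let $\pi^\circ(s)$ be the index of the positive block if there is one, and $0$ if there is none. Call $s$ *crowded* if at least $M$ blocks are ambiguous. By Lemma 4(ii), this has probability at most $\binom nMn^{-M}\le2^{-M}$. The oracle action is $y=\pi^\circ(s)$ in crowded states and $y=z$ in all others.

If $s$ is crowded or has a positive block, then $y=\pi^\circ(s)$ surely. In the remaining states $\pi^\circ(s)=0$, and Bayes' rule gives
$$\frac{\Pr[z\ne0\mid s]}{\Pr[z=0\mid s]}=\frac{19}n\sum_{b\text{ ambiguous}}\frac{P_1^{S_b}(x^{(b)})}{P_0^{S_b}(x^{(b)})}\le\frac{95M}n .$$
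So in every state the oracle departs from $\pi^\circ$ with probability at most $\eta=95M/n$.

**Features.** For block $b$, with $k$ computed from $S_b$, let
$$G_b(x)=-\prod_{|j|\le D}\big(4(k-4j)^2-1\big).$$
Then $G_b\ge1$ at positive points and $G_b\le-1$ elsewhere. Its degree is at most $4D+2$. The absolute values of its coefficients sum to at most $R=(13M)^{4D+2}$, so $|G_b|\le R$.

Let $d_0\le R$ be the number of monomials of degree at most $4D+2$, and let $d=nd_0$. Set $\phi(s,0)=0$. For $b\ge1$, let $\phi(s,b)$ list the monomials of $x^{(b)}$, divided by $\sqrt{d_0}$, in the $b$-th group of $d_0$ coordinates, with zeros elsewhere. These features have norm at most $1$ and do not depend on the secrets.

**Lemma 5.** *This family defeats every SQ learner of cost at most $Q=2^{M/20}$ whose examples are pairs $(s,y)$.*

*Proof.* Let $\mathcal D$ be the law of $(s,y)$. Let $\mathcal D_0$ be the law under which $s$ is uniform and $y$ is independent of $s$, with the law of $z$.

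Fix a query $\psi$. Replacing $y$ by $z$ changes its expectation by at most $2\cdot2^{-M}$. Next, conditionally on $z$, replace the blocks by uniform blocks one at a time. When block $b$ is replaced, averaging over the other blocks leaves a bounded function of $x^{(b)}$ that does not depend on $S_b$. Lemma 4(i) therefore gives
$$\mathbb E_{S_1,\dots,S_n}\big|\mathbb E_{\mathcal D}\psi-\mathbb E_{\mathcal D_0}\psi\big|\le2n\,2^{-M/6}.$$

Fix the learner's random choices, and run it with the exact answers for $\mathcal D_0$. This fixes at most $Q$ queries and an output $\pi$, independently of the secrets. Add the query $\mathbf 1_{\{\pi(s)=y\}}$. By Markov's inequality and a union bound, all these queries have expectations under $\mathcal D$ within $1/Q$ of those under $\mathcal D_0$, except with probability
$$2nQ(Q+1)2^{-M/6}\le4\cdot2^{-M/60}.$$

Let the adversary give the answer for $\mathcal D_0$ whenever it is valid. Outside the exceptional event, the learner then outputs $\pi$. The accuracy of $\pi$ is at most $1/20$ under $\mathcal D_0$, and hence at most $1/20+1/Q\le0.1$ under $\mathcal D$. Averaging over the learner's random choices and then fixing the secrets proves the lemma. $\square$

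### 4.2 Proofs of the Lower Bounds

*Proof of Theorem 3.* Choose $w^\circ$ so that $v(b)$ is a common positive multiple of $G_b(x^{(b)})$. Before normalization, the weight vector has norm at most $\sqrt{nd_0}\,R\le nR^2$. So $w^\circ$ realizes $\pi^\circ$ with margin $\gamma=1/(nR^2)$, and $d,K\le1/\gamma$.

When $y=\pi^\circ(s)$, let $L(a)=(v(y)-v(a))/2$. Otherwise let $L(a)=\mathbf 1_{\{a\ne y\}}$. In both cases $y$ is the unique minimizer of $L$. Assumptions 1–3 hold with $\alpha=1-2\eta$ and $\kappa=1$.

Take $n=\lceil\exp(M^{1-\zeta})\rceil$. Then
$$\ln(1/\gamma)=O(M^{1-\zeta/2}\ln M)=o(M),$$
so $2^{M/20}$ exceeds every polynomial in $1/\gamma$. For large $M$ we also have $\ln(1/\eta)\ge M^{1-\zeta}/2\ge\ln^{1-\zeta}(1/\gamma)$. Lemma 5 completes the proof. $\square$

The obstacle here is computational. The family has only $2^{nM}$ members. Exhaustive search over their policies reaches error $\eta+\epsilon$ from $O(nM/\epsilon^2)$ oracle demonstrations, and $nM\le1/\gamma$.

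*Proof of Theorem 4.* Now choose $w^\circ$ so that $v(b)$ is a common positive multiple of $(2R)^{-b}G_b(x^{(b)})$. This realizes the same policy $\pi^\circ$, with margin at least $(2R)^{-n}R^{-2}$.

Because $1\le|G_b|\le R$, we have $|v(1)|>|v(2)|>\dots>|v(n)|$ in every state. So the order of the actions by $v$ depends only on $\pi^\circ(s)$. That action comes first, and the others follow in the order $0,n,n-1,\dots,1$.

Define $L(y)=0$, and give the other actions the losses $1/n,2/n,\dots,1$ in the order $0,n,n-1,\dots,1$, skipping $y$. Whenever $y=\pi^\circ(s)$, the loss is a strictly decreasing function of $v$. Thus Assumption 2 holds with $\alpha=1-2\eta$. The whole loss vector is a fixed function of $y$, so Lemma 5 also applies to learners that see it.

Take $n=\Lambda$ and $M=2\lceil\ln^2n\rceil$. Then $\eta=O(\ln^2n/n)$ and
$$\ln R=O(\ln^{3/2}n\,\ln\ln n)=o(M).$$
For large $n$ the margin is therefore at least $\gamma=\exp(-n\ln^2n)$, and $\min\{K-1,\log_2(6/\gamma)\}=n$. Each of $d$, $K$ and $\log(1/\gamma)$ is $2^{o(M)}$, so Lemma 5 covers every polynomial cost. $\square$

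## 5 Related Work

Hope and fear actions come from machine translation. Liang *et al.* [9] update toward the best translation in the model's $n$-best list, which is close to our windows. Chiang *et al.* [6, 10] combine the model score with the task metric in both directions. McAllester *et al.* [11] relate such updates to the gradient of the task loss, and He *et al.* [2] brought hope actions to imitation learning. Recent work on privileged teachers bounds how well a student can match the teacher [12], or designs the teacher so that distillation follows the policy gradient [13]. Assumption 2 is modeled on the $\alpha$-informative feedback of coactive learning [14], where regret is measured in the linear utility.

For two actions, Diakonikolas, Gouleakis and Tzamos [4] gave the first efficient distribution-free learner with error $\eta+\epsilon$ under Massart noise. Chen *et al.* [5] gave a proper learner, and simple margin-based algorithms followed [15, 16]. We take two ideas from this line of work: dividing the update by the learner's own margin, and adding a small term that offsets the noise. With two actions the direction of that term is known in advance. Our contribution is to obtain it from hope and fear actions, at a price that is bounded independently of $K$. The online algorithm of [16] also extends to bandits with linearly ordered rewards, where its guarantee is relative to random play. Our second-order step combines the online Newton method [17] with uncertainty weighting similar to that of [18].

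Other efficient robust multiclass learners assume Gaussian or log-concave inputs. Examples are label ranking with bounded noise [19] and agnostic classification [20, 21]. The last of these reaches error $\tilde O(K\cdot\mathrm{opt})+\epsilon$. The agnostic results allow stronger noise than ours, but their distributional assumptions are hard to maintain when the learner generates its own states. Hopkins *et al.* [22] handle Massart noise by comparing different examples, whereas our coach only compares actions within one state.

Our lower bounds follow the plan of Diakonikolas and Kane [23] and Nasser and Tiegel [24]: hide a periodic pattern, confine the noise to its tails, and linearize with monomials. Diakonikolas *et al.* [25] already showed that multiclass linear classification is SQ-hard under random label noise. We give a separate construction because the comparison with Theorem 2 needs simultaneous control of the noise rate, the margin and the losses.

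## 6 Conclusion and Future Work

We studied an oracle that departs from a linear policy with probability at most $\eta$ in each state. When the loss is $\alpha$-informative for a constant $\alpha$, the product $\eta\Lambda$ measures the hardness of the problem. A coach that shows hope and fear achieves error $O(\eta\Lambda)+\epsilon$. SQ learners of comparable cost can fail once this product is polylogarithmic in $\Lambda$. With oracle actions alone, they can fail while it tends to zero.

Several questions remain. Our coach uses fear actions, and we do not know whether the hope actions of [2] suffice on their own. Our lower bounds hold in the SQ model, and Theorem 4 does not cover learners whose cost is polynomial in $1/\gamma$. Finally, Assumption 1 excludes oracles that rely on hidden information most of the time, such as a feature selection oracle that knows the label. It would be valuable to find conditions under which these can be coached efficiently.

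## References

[1] S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

[2] H. He, H. Daumé III, and J. Eisner. Imitation learning by coaching. In *NIPS*, 2012.

[3] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[4] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

[5] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[6] D. Chiang. Hope and fear for discriminative training of statistical translation models. *JMLR*, 2012.

[7] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

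[9] P. Liang, A. Bouchard-Côté, D. Klein, and B. Taskar. An end-to-end discriminative approach to machine translation. In *ACL*, 2006.

[10] D. Chiang, Y. Marton, and P. Resnik. Online large-margin training of syntactic and structural translation features. In *EMNLP*, 2008.

[11] D. McAllester, T. Hazan, and J. Keshet. Direct loss minimization for structured prediction. In *NIPS*, 2010.

[12] Y. Meng, Z. Ding, R. L. Grossman, and Y. Chen. Active feature acquisition by distilling an oracle teacher. arXiv:2611.26598, 2026.

[13] R. Ardywibowo, A. Dalal, and J. Jiao. A good self-teacher meets the student where they are: Joint on-policy learning and teaching. arXiv:2610.10447, 2026.

[14] P. Shivaswamy and T. Joachims. Coactive learning. *JAIR*, 2015.

[15] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

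[16] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv preprint, 2024.

[17] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[18] J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*, 2022.

[19] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Linear label ranking with bounded noise. In *NeurIPS*, 2022.

[20] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[21] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[22] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. In *COLT*, 2020.

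[23] I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

[24] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

[25] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. In *ICML*, 2025.
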